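\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\title{Fully Distributed Flocking with a Moving Leader for Unknown Lagrange Networks Using Only Relative Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study leader-follower flocking of Lagrange agents under a proximity graph when each follower measures only the exact relative positions of its neighbors. The dynamics are unknown and disturbed but obey standard bounds, the leader has bounded velocity and acceleration, and the network starts connected and free of collisions. Ghapani, Mei, Ren and Song achieved flocking with a discontinuous adaptive law that uses absolute and relative velocities and a regressor. We give a law that needs none of these, no communication and no knowledge of the bounds. Each follower has one nondecreasing gain; the gains must have bounded ratios and bounded relative growth rates. Three cases are treated. i) For all such gains and all initial velocities, collisions are avoided and the initial links are kept, also for agents of positive size. ii) For a sufficiently large constant gain $k$, the long-run root-mean-square velocity error is $O(1/k)$ and the input rate is eventually $O(k)$. No controller improves the order of this trade-off in the worst case. iii) If the gains tend to infinity, however slowly, the velocity errors tend to zero, with bounded and continuously differentiable inputs. If the gains grow at least like $t^a$ with $a>1$, the shape of the flock also converges to a single critical point of the potential.
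\end{abstract}

\section{Introduction}

A group of vehicles flocks when its members stay together, keep clear of one another and acquire a common velocity \cite{Reynolds}. The usual controller adds a velocity alignment term to the gradient of a pair potential \cite{Olfati,Tanner}. The task is harder when the group must follow an accelerating leader that only some members can see. For single and double integrators, this case is solved in \cite{CaoRen} by variable structure control. Flocking of double integrators without velocity sensing is studied in \cite{SuWangChen,Jond}.

For Lagrange agents, the work closest to ours is that of Ghapani, Mei, Ren and Song \cite{GMRS}. Their main theorem gives connectivity maintenance, collision avoidance and velocity matching for any leader with bounded velocity and acceleration, and uses no global information. Each follower needs its absolute position and velocity, the relative positions and velocities of its neighbors, and the regressor of its dynamics. The input is discontinuous, disturbances are not considered, and the limiting shape of the flock is not identified.

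Later work has taken several directions. Ref.~\cite{DongHuang} treats leaders generated by a linear exosystem. Ref.~\cite{FengHu} treats actuator faults and a class of nonlinear leaders by a distributed estimator and Nussbaum gains. Ref.~\cite{Verginis} rejects disturbances by discontinuous adaptation while a leader moves to a given pose. Position feedback is used in \cite{Yang} for connectivity-preserving consensus, with known gravity and no moving leader. Among recent results, \cite{Schaa} gives a model-free law for distance-based formations on trees or minimally rigid graphs. It uses each agent's own velocity, assumes an identity input matrix, and guarantees error funnels rather than velocity matching. Ref.~\cite{SongLiuFeng} obtains velocity matching with an accelerating leader from bearings, but locally, and with bearing rates, own velocities, a regressor and signum terms. Velocity-free control of a single uncertain plant is well developed; see \cite{Zhang,Dixon,BergerReis} and the recent papers \cite{SchaaBerger,Paul,Gkesoulis}. To our knowledge, no earlier result solves the problem of \cite{GMRS} from relative positions alone.

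This paper does so, under assumptions on the agents, the leader and the initial state that include those of \cite{GMRS}. The gains are subject to condition \eqref{gain} below. The contributions are as follows.
\begin{itemize}
\item[1)] The law uses no velocity, no absolute position, no model and no communication. It has one $p$-dimensional filter per follower, where $p$ is the number of degrees of freedom. Disturbances and agents of positive size are allowed.
\item[2)] Connectivity maintenance and collision avoidance hold for all initial velocities and do not require large gains (Theorem~\ref{thm:safe}).
\item[3)] With gains tending to infinity, the law is fully distributed and achieves flocking with bounded $C^1$ inputs. With growth at least $t^a$, $a>1$, the relative positions converge to a critical point of the potential (Theorem~\ref{thm:main}, the main theorem). No rigidity or nondegeneracy is assumed.
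\item[4)] With large constant gains, the root-mean-square velocity error has the best possible worst-case order in terms of the input rate (Theorem~\ref{thm:large} and Proposition~\ref{prop:lower}).
\end{itemize}
There is a price. The adaptive gains of \cite{GMRS} stay bounded, whereas exact velocity matching here uses unbounded gains. Some such price is unavoidable: Proposition~\ref{prop:lower} exhibits an admissible leader that no uniformly continuous input can match. We also assume noise-free measurements and impose no prescribed input limit.

Several ingredients are borrowed. Filters with a barrier nonlinearity appear in \cite{Zhang,Dixon} and in funnel control \cite{IRS,BergerReis}. Unbounded gains with bounded inputs are used in \cite{LeeTrenn,LeeTrennShim}. The potentials are adapted from \cite{CaoRen,GMRS}, and the final convergence argument follows \cite{HuangTakac}. The main new step is a Lyapunov function that dissipates the unbounded, nonconvex barrier forces themselves. It allows a filter to replace the velocities at all energy levels.

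\emph{Notations:} We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, $\otimes$ for the Kronecker product, and $Df$ for the Jacobian of $f$. Matrix inequalities refer to quadratic forms. A vector without its agent index is the stack over $i=1,\ldots,n$, and $(\cdot)_i$ is the $i$th block of a stack. Differential relations hold almost everywhere, and ``eventually'' means for all sufficiently large $t$.

\section{Background}

\subsection{Lagrange Dynamics}

The leader is agent $0$, with position $q_0\in\re^p$. The followers obey
\begin{equation}\label{EL}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=u_i+f_i(t,q_i,\dot q_i),\qquad i=1,\ldots,n,
\end{equation}
where $q_i\in\re^p$ is the position, $u_i$ the input and $f_i$ a disturbance. The matrix $M_i$ is symmetric and $C^1$, and $C_i$ and $g_i$ are locally Lipschitz. The function $f_i$ is measurable in $t$ and locally Lipschitz in $(q_i,\dot q_i)$, locally uniformly in $t$. Two properties are assumed throughout.
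\begin{itemize}
\item[(P1)] For some positive constants, $\underline m I_p\le M_i\le\overline m I_p$, $\|C_i(q_i,\dot q_i)\|\le\overline c\,(1+\|\dot q_i\|)$ and $\|g_i\|\le\overline g$.
\item[(P2)] $\dot M_i=C_i+C_i^T$, which is the usual skew symmetry of $\dot M_i-2C_i$.
\end{itemize}

\begin{assumption}\label{as:leader}
The velocity $\dot q_0$ is locally absolutely continuous. For some $\sigma>0$, we have $\|\dot q_0\|\le\sigma$, $\|\ddot q_0\|\le\sigma$ and $\|f_i\|\le\sigma(1+\|\dot q_i\|)$.
\end{assumption}

The followers know none of these functions or constants.

\begin{remark}
Property (P1) admits the usual quadratic Coriolis forces. The Coriolis bound in \cite{GMRS} is stated as $\|C_i\dot q_i\|\le\mathrm{const}\cdot\|\dot q_i\|$, and that class is covered too. In that case the cubic form $\dot q_i^T\dot M_i\dot q_i=2\dot q_i^TC_i\dot q_i$ grows at most quadratically, so it vanishes. Hence $b^TM_i(q+sb)b$ is independent of $s$ for all $q,b$. Putting $b_s=b+(q'-q)/s$ gives
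\[
b_s^TM_i(q)b_s=b_s^TM_i(q'+sb)b_s=b^TM_i(q')b+O(1/s).
\]
Letting $s\to\infty$ shows that $M_i$ is constant. We may then move $C_i\dot q_i$ into $f_i$ and take $C_i=0$.
\end{remark}

\subsection{Graph Theory}

Let $R$ be the sensing radius. Follower $i$ measures $q_i-q_j$ for $j$ in
\[
N_i(t)=\{j\in\{0,\ldots,n\}\setminus\{i\}:\ \|q_i(t)-q_j(t)\|<R\}.
\]
As in \cite{GMRS}, it can recognize its initial neighbors. It need not know whether one of them is the leader. Let $E$ be the set of pairs $\{i,j\}\subset\{0,\ldots,n\}$ whose initial distance is less than $R$. Two agents collide if their distance is at most a given number $\delta\in[0,R)$. The setting of \cite{GMRS} is $\delta=0$.

\begin{assumption}\label{as:init}
The graph $(\{0,\ldots,n\},E)$ is connected, and all initial distances exceed $\delta$.
\end{assumption}

Connectedness means that every follower is initially reachable from the leader. Put $x_i=q_i-q_0$, so that $x_0=0$, and put $x_{ij}=x_i-x_j$. Define $H\in\re^{np\times np}$ by $(Hx)_i=\sum_{j\in N_i(0)}x_{ij}$. This is the initial leader-follower topology matrix, Kronecker-multiplied by $I_p$. It is symmetric and satisfies $x^THx=\sum_{\{i,j\}\in E}\|x_{ij}\|^2$. Its least eigenvalue $\lambda_0$ is therefore positive under Assumption~\ref{as:init}.

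\subsection{Potential Functions}\label{sec:pot}

Fix a preferred distance $\bar d\in(\delta,R)$. Each pair uses an inner radius $\delta_{ij}=\delta_{ji}$ such that
\begin{equation}\label{radii}
\delta<\delta_{ij}<\min\{\bar d,\|x_{ij}(0)\|\},\qquad \delta_{ij}=r_{ij}R/\pi\quad\text{with } r_{ij}\in\mathbb Q.
\end{equation}
For instance, the pair takes the first admissible $r_{ij}$ in a fixed enumeration of $\mathbb Q$. Both agents then find the same value without communicating. All pairs outside $E$ get one common value, so their initial distances need not be known.

Let $I_{ij}=(\delta_{ij},R)$ if $\{i,j\}\in E$, and $I_{ij}=(\delta_{ij},\infty)$ otherwise. The potential $V_{ij}=V_{ji}:I_{ij}\to[0,\infty)$ is any function with the following properties.
\begin{itemize}
\item[i)] It is $C^2$ and semialgebraic.
\item[ii)] It tends to infinity at each finite endpoint of $I_{ij}$ and is convex near that endpoint.
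\item[iii)] If $\{i,j\}\notin E$, it is constant on $[R,\infty)$.
\end{itemize}
One such choice is
\begin{equation}\label{explicit}
V_{ij}(\rho)=\frac{(\rho-\bar d)^2}{(\rho-\delta_{ij})(R-\rho)}\ \text{ if }\{i,j\}\in E,\qquad
V_{ij}(\rho)=\frac{\max\{\bar d-\rho,0\}^3}{\rho-\delta_{ij}}\ \text{ otherwise.}
\end{equation}
On the open set $\Omega=\{x\in\re^{np}:\|x_{ij}\|\in I_{ij}\text{ for }0\le i<j\le n\}$, define
\[
V(x)=\sum_{0\le i<j\le n}V_{ij}(\|x_{ij}\|),\qquad S(x)=\sum_{0\le i<j\le n}|V_{ij}'(\|x_{ij}\|)|.
\]
By Assumption~\ref{as:init} and \eqref{radii}, $\Omega$ is bounded and contains $x(0)$. The sublevel sets of $V$ are compact subsets of $\Omega$. The first lemma shows that large pair forces cannot cancel one another.

\begin{lemma}\label{lem:field}
There are a constant $c$ and a smooth, compactly supported map $X:\re^{np}\to\re^{np}$ such that, on $\Omega$,
\begin{equation}\label{field}
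\|\nabla V\|\le 2S,\qquad V\le c(1+S),\qquad X^T\nabla V\ge S-c.
\end{equation}
\end{lemma}

\begin{proof}
For $\xi\in\re^{np}$, with $\xi_0=0$ and $\xi_{ij}=\xi_i-\xi_j$, we have
\begin{equation}\label{dirder}
\xi^T\nabla V(x)=\sum_{i<j}V_{ij}'(\|x_{ij}\|)\,\frac{x_{ij}^T\xi_{ij}}{\|x_{ij}\|}.
\end{equation}
This gives the first inequality. Near a finite endpoint of $I_{ij}$, convexity gives $V_{ij}(\rho)\le V_{ij}(\rho_0)+R|V'_{ij}(\rho)|$ for a fixed $\rho_0$. Elsewhere $V_{ij}$ is bounded. This gives the second inequality. Property ii) also shows that $V'_{ij}<0$ near $\delta_{ij}$, and that $V'_{ij}>0$ near $R$ when $\{i,j\}\in E$.

For the third inequality, fix $x$ in the closure $\overline\Omega$. Call a pair \emph{compressed} if $\|x_{ij}\|=\delta_{ij}$, and \emph{taut} if it lies in $E$ and $\|x_{ij}\|=R$. Let $\mathbb F\subset\re$ be the field generated over $\mathbb Q$ by $1/\pi$ and the coordinates of $x/R$.

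There is a derivation $\partial:\mathbb F\to\mathbb F$, that is, a $\mathbb Q$-linear map obeying the product rule, with $\partial(1/\pi)=1$. Indeed, $1/\pi$ is transcendental, so it belongs to a transcendence basis of $\mathbb F$. The partial derivative with respect to $1/\pi$ is a derivation of the field generated by that basis. It extends to $\mathbb F$ because derivations extend through finite separable extensions \cite[Ch.~VIII, \S5]{Lang}.

Let $\zeta=\partial(x/R)$, taken coordinatewise. Applying $\partial$ to the identities $\|x_{ij}/R\|^2=r_{ij}^2/\pi^2$ and $\|x_{ij}/R\|^2=1$ gives
\[
x_{ij}^T\zeta_{ij}=Rr_{ij}^2/\pi>0\ \text{ for compressed pairs},\qquad x_{ij}^T\zeta_{ij}=0\ \text{ for taut pairs}.
\]
Put $\xi=A(\epsilon x-\zeta)$, choosing first $\epsilon>0$ small and then $A$ large. Then $x_{ij}^T\xi_{ij}/\|x_{ij}\|$ is at most $-2$ for compressed pairs and at least $2$ for taut pairs.

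At points of $\Omega$ near $x$, each of these pairs contributes at least $|V'_{ij}|$ to \eqref{dirder}, and $V'_{ij}$ is bounded for all other pairs. Thus $\xi^T\nabla V\ge S-c_x$ near $x$, for some constant $c_x$. Cover the compact set $\overline\Omega$ by finitely many such neighborhoods. Combining their vectors $\xi$ with a smooth partition of unity gives $X$.
\end{proof}

\begin{remark}
Some condition on the radii is needed in Lemma~\ref{lem:field}. Take three mutually linked agents in the plane with $\delta_{ij}=R/2$. Near the collinear configuration with distances $R/2$, $R/2$, $R$, one can have $S\to\infty$ and $\|\nabla V\|/S\to0$. Such degeneracies are known to be exceptional in semialgebraic optimization \cite{BHP}, and algebraic genericity is a standard device in rigidity theory. Condition \eqref{radii} removes them for all $n$ and all graphs at once.
\end{remark}

\begin{lemma}\label{lem:loj}
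For each compact $\mathcal K\subset\Omega$ there are a finite set $\Sigma\subset\re$ and $\beta_0\in(0,1)$ with the following property. For each $\beta\in[\beta_0,1]$ there is $c$ such that $\dist(V(x),\Sigma)^\beta\le c\|\nabla V(x)\|$ on $\mathcal K$.
\end{lemma}

\begin{proof}
The function $V$ is $C^1$ and semialgebraic. By the \L{}ojasiewicz gradient inequality \cite{Kurdyka,BDL}, every $x^*\in\Omega$ has a neighborhood on which $|V-V(x^*)|^{\beta}\le c\|\nabla V\|$ for some $\beta\in(0,1)$ and some $c$. Cover $\mathcal K$ by finitely many of these neighborhoods. Let $\Sigma$ consist of the corresponding values $V(x^*)$, and let $\beta_0$ be the largest exponent. Since $V$ is bounded on $\mathcal K$, raising an exponent only changes $c$.
\end{proof}

\section{Main Results}

We say that \emph{leader-follower flocking} is achieved if no collision ever occurs, $\|q_i(t)-q_j(t)\|<R$ for all $t\ge0$ and all $\{i,j\}\in E$, and $\dot q_i-\dot q_0\to0$ for every $i$.

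Let $\varphi(y)=y/(1-\|y\|^2)$ on the open unit ball of $\re^p$. All three subsections use the algorithm
\begin{align}
s_i&=\sum_{j\in N_i(0)}(q_i-q_j),\qquad \vartheta_i=\varphi\big(k_i^2(s_i-z_i)\big),\label{law1}\\
\dot z_i&=\vartheta_i,\qquad z_i(0)=s_i(0),\label{law2}\\
u_i&=-k_i\Big[\vartheta_i+\sum_{j\in N_i(t)}\frac{\partial V_{ij}(\|q_i-q_j\|)}{\partial q_i}\Big].\label{law3}
\end{align}
The filter output $\vartheta_i$ stands in for the unmeasured alignment term $\dot s_i$. The gains $k_i(t)$ are $C^1$ functions such that, for some constants $\kappa$ and $\nu$,
\begin{equation}\label{gain}
k_i\ge1,\qquad 0\le\dot k_i\le\kappa k_i,\qquad k_i\le\nu k_j\qquad\text{for all } i,j\text{ and }t\ge0.
\end{equation}
The followers need not know $\kappa$ or $\nu$. Any constant gains $k_i\ge1$ satisfy \eqref{gain}. We write $k=k_1$ and $k_\infty=\lim_{t\to\infty}k(t)\in[1,\infty]$.

From now on, $c$ and $\lambda$ denote positive constants that may change from line to line. They and the threshold $k^*$ below depend only on $n$, $p$, $R$, $E$, the potentials, the constants in (P1), $\sigma$, $\kappa$ and $\nu$. In particular, they do not depend on the initial velocities or on the size of the gains.

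We use the auxiliary variables
\[
v=\dot x,\qquad e_i=s_i-z_i,\qquad y_i=k_i^2e_i,\qquad \gamma_i=k/k_i.
\]
By \eqref{gain}, $1/\nu\le\gamma_i\le\nu$ and $|\dot\gamma_i|\le\nu\kappa$. Define
\begin{gather*}
M=\diag(\gamma_iM_i),\qquad C=\diag\big(\gamma_iC_i+\tfrac12\dot\gamma_iM_i\big),\\
F_i=\gamma_i(f_i-g_i-M_i\ddot q_0-C_i\dot q_0)+\tfrac12\dot\gamma_iM_iv_i.
\end{gather*}
While $x\in\Omega$, all initial neighbors remain visible, and by property iii) the sum in \eqref{law3} equals $(\nabla V)_i$. Multiplying \eqref{EL} by $\gamma_i$ gives the closed loop
\begin{align}
M\dot v+Cv&=-k(\vartheta+\nabla V)+F,\label{cl1}\\
\dot e&=Hv-\vartheta,\qquad \dot y_i=k_i^2(Hv-\vartheta)_i+2\frac{\dot k_i}{k_i}y_i.\label{cl2}
\end{align}
Its state $(x,v,y)$ lies in the open set $\mathcal D=\Omega\times\re^{np}\times\{y:\|y_i\|<1\text{ for all }i\}$. On $\mathcal D$,
\begin{equation}\label{bounds}
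\lambda I\le M\le cI,\qquad \dot M=C+C^T,\qquad \|C\|+\|F\|\le c(1+\|v\|),\qquad \|e\|\le c/k^2,
\end{equation}
and therefore
\begin{equation}\label{acc}
\|\dot v\|\le c\big(k\|\vartheta+\nabla V\|+1+\|v\|^2\big).
\end{equation}

\subsection{Connectivity and collision avoidance when the gains are arbitrary}

We begin with the two safety requirements, for which the gains need not be large.

\begin{theorem}\label{thm:safe}
Let Assumptions~\ref{as:leader} and \ref{as:init} and condition \eqref{gain} hold. For all initial velocities, the system \eqref{EL} under \eqref{law1}--\eqref{law3} has a unique solution on $[0,\infty)$, and $x(t)\in\Omega$ for all $t$. In particular, no collision occurs and no link of $E$ is lost. Each $u_i$ is a $C^1$ function of time.
\end{theorem}

\begin{proof}
The initial state lies in $\mathcal D$, because $y(0)=0$. By the Carath\'eodory theory there is a unique maximal solution in $\mathcal D$, defined on some interval $[0,T)$. Let $\Phi(y_i)=-\frac12\ln(1-\|y_i\|^2)$. Then $\nabla\Phi=\varphi$ and $0\le\Phi(y_i)\le\|\vartheta_i\|^2$. With $X$ from Lemma~\ref{lem:field}, define
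\[
W_1=V+\frac{v^TMv}{2k}-v^Te,\qquad W_2=\frac{X(x)^TMv}{k},\qquad W_3=\sum_{i=1}^n\frac{\Phi(y_i)}{k_i^2}.
\]
We abbreviate $\Delta=1+\|\vartheta\|+\|v\|^2/k$.

In $\dot W_1$, the terms $v^T\nabla V$ and $v^T\vartheta$ cancel by \eqref{cl1} and \eqref{cl2}. Using \eqref{field}, \eqref{bounds}, \eqref{acc} and $k\ge1$, we get
\begin{equation}\label{W1}
\dot W_1=-v^THv+\frac{v^TF}{k}-\frac{\dot k}{2k^2}v^TMv-e^T\dot v\le-\lambda_0\|v\|^2+c_1S+c\Delta
\end{equation}
for a constant $c_1$. The unbounded term $c_1S$ is the cost of replacing the velocities by the filter, and $W_2$ compensates for it. Since $X$ and $DX$ are bounded, \eqref{field} gives
\begin{equation}\label{W2}
\dot W_2=-X^T(\nabla V+\vartheta)+\frac{(DX\,v)^TMv+X^T(C^Tv+F)}{k}-\frac{\dot k}{k}W_2\le-S+c\Delta.
\end{equation}
By \eqref{cl2} and $\|y_i\|<1$,
\begin{equation}\label{W3}
\dot W_3=\vartheta^T(Hv-\vartheta)+\sum_{i=1}^n\frac{2\dot k_i}{k_i^3}\big(\vartheta_i^Ty_i-\Phi(y_i)\big)\le-\tfrac12\|\vartheta\|^2+\tfrac12\|H\|^2\|v\|^2+c\Delta.
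\end{equation}

Let $\varepsilon=\lambda_0/\|H\|^2$ and
\[
W=W_1+(c_1+1)W_2+\varepsilon W_3+c_2.
\]
The indefinite terms satisfy
\[
|v^Te|+(c_1+1)|W_2|\le\frac{c\|v\|}{k}\le\frac{v^TMv}{4k}+c.
\]
Hence, for a suitable constant $c_2$, and using $V\le c(1+S)$,
\begin{equation}\label{sandwich}
V+\lambda\frac{\|v\|^2}{k}+\varepsilon W_3\le W\le c\big(1+\|v\|^2+\|\vartheta\|^2+S\big).
\end{equation}
Combine \eqref{W1}--\eqref{W3}, and absorb the term linear in $\|\vartheta\|$ by Young's inequality. This gives
\begin{equation}\label{key}
\dot W\le-\lambda\big(\|v\|^2+\|\vartheta\|^2+S\big)+c+c\frac{\|v\|^2}{k}.
\end{equation}

By \eqref{sandwich} and \eqref{key}, $\dot W\le c(1+W)$. If $T$ were finite, then $W$ and the gains would be bounded on $[0,T)$. By \eqref{sandwich}, so would $V$, $v$ and every $\Phi(y_i)$. The solution would then stay in a compact subset of $\mathcal D$, contradicting maximality. Thus $T=\infty$. Finally, $x$, $y$ and $k_i$ are $C^1$ in time and $V$ is $C^2$, so $u_i$ is $C^1$.
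\end{proof}

\subsection{Approximate flocking when the gains are large}

We next bound the velocity error in terms of the limiting gain. The case $k_\infty=\infty$ is included, with $1/\infty=0$.

\begin{theorem}\label{thm:large}
Let Assumptions~\ref{as:leader} and \ref{as:init} and condition \eqref{gain} hold. There are constants $k^*$ and $c$ such that, if $k_\infty>k^*$, the following statements hold for all initial velocities.
\begin{itemize}
\item[i)] The signals $\dot q_i$, $z_i$ and $u_i$ are bounded on $[0,\infty)$, and $x$ stays in a compact subset of $\Omega$.
\item[ii)] Eventually $V\le c$, $\|u_i\|\le c$, $\|\dot u_i\|\le ck$ and $\|v+H^{-1}\nabla V\|\le c/k$.
\item[iii)] The errors satisfy
\[
\limsup_{t\to\infty}\big(\|v\|+\|\nabla V\|\big)\le\frac{c}{\sqrt{k_\infty}},\qquad
\limsup_{T\to\infty}\Big(\frac1T\int_0^T\|v\|^2dt\Big)^{1/2}\le\frac{c}{k_\infty}.
\]
\end{itemize}
\end{theorem}

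\begin{proof}
We increase $k^*\ge1$ finitely many times during the proof. We consider only times at which $k\ge k^*$, which is eventually the case.

\emph{Step 1: a uniform compact set.} For large $k^*$, the last term of \eqref{key} is absorbed by $-\lambda\|v\|^2$. Then \eqref{sandwich} gives $\dot W\le-\lambda W+c$. Hence eventually $W\le c_0$, where $c_0$ does not depend on the initial velocities or on the size of the gains. By \eqref{sandwich}, eventually
\begin{equation}\label{absorb}
x\in\mathcal K:=\{V\le c_0\},\qquad \|v\|^2\le ck.
\end{equation}
Both $\nabla V$ and $\nabla^2V$ are bounded on $\mathcal K$.

\emph{Step 2: the fast variables.} Define
\[
w=-H^{-1}\nabla V(x),\qquad \eta=v-w,\qquad \mu=Hv-\vartheta,
\]
so that $\vartheta+\nabla V=H\eta-\mu$. By \eqref{absorb},
\[
\|w\|\le c,\qquad \|\dot w\|\le c(1+\|\eta\|),\qquad \|\eta\|\le ck.
\]
Thus $\|v\|^2\le c(1+\|\eta\|^2)\le c(1+k\|\eta\|)$. With \eqref{acc}, this yields the linear bounds
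\begin{equation}\label{lin}
\|\dot v\|\le c\big(1+k\|\eta\|+k\|\mu\|\big),\qquad \|\vartheta\|\le c\big(1+\|\eta\|+\|\mu\|\big).
\end{equation}

Equation \eqref{cl1} can be written as $M\dot\eta+C\eta=-k(H\eta-\mu)+G$, where $G=F-Cw-M\dot w$ satisfies $\|G\|\le c(1+\|\eta\|)$. For large $k^*$, Young's inequality gives
\begin{equation}\label{eta}
\frac{d}{dt}\frac{\eta^TM\eta}{2}=-k\eta^TH\eta+k\eta^T\mu+\eta^TG\le-\lambda k\|\eta\|^2+ck\|\mu\|^2+\frac ck.
\end{equation}

To estimate $\mu$, let
\[
J_i=D\varphi(y_i)=\frac{I_p}{1-\|y_i\|^2}+\frac{2y_iy_i^T}{(1-\|y_i\|^2)^2}.
\]
This matrix is symmetric, with $J_i\ge I_p$ and $y_i^TJ_iy_i\le3\|\vartheta_i\|^2$. By \eqref{cl2},
\[
\dot\mu_i=(H\dot v)_i-k_i^2J_i\mu_i-2\frac{\dot k_i}{k_i}J_iy_i.
\]
Young's inequality in the inner product defined by $J_i$ gives
\[
2\kappa|\mu_i^TJ_iy_i|\le\tfrac12k_i^2\mu_i^TJ_i\mu_i+\frac{6\kappa^2}{k_i^2}\|\vartheta_i\|^2.
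\]
Together with \eqref{lin}, this shows that, for large $k^*$,
\begin{align}
\frac{d}{dt}\frac{\|\mu\|^2}{2}
&\le-\lambda k^2\|\mu\|^2+c\|\mu\|\big(1+k\|\eta\|+k\|\mu\|\big)+\frac{c}{k^2}\big(1+\|\eta\|^2+\|\mu\|^2\big)\notag\\
&\le-\lambda k^2\|\mu\|^2+c\|\eta\|^2+\frac{c}{k^2}.\label{mu}
\end{align}

We use the following comparison twice. Suppose that $Z\ge0$ and $\dot Z\le-\lambda k^mZ+ck^{-m}$, with $m\in\{1,2\}$. Once $\lambda k\ge8\kappa$, we have
\[
\frac{d}{dt}(k^{2m}Z)\le k^m\Big(c-\frac\lambda2k^{2m}Z\Big),
\]
so eventually $Z\le ck^{-2m}$.

For large $k^*$, the sum of \eqref{eta} and \eqref{mu} has this form with $m=1$ and $Z=\eta^TM\eta+\|\mu\|^2$. Hence eventually $\|\eta\|\le c/k$. From then on, \eqref{mu} has this form with $m=2$ and $Z=\|\mu\|^2$. Therefore, eventually,
\begin{equation}\label{fast}
\|\eta\|\le c/k,\qquad \|\mu\|\le c/k^2.
\end{equation}

It follows that $v$, $\vartheta$ and $u_i=-k_i(H\eta-\mu)_i$ are eventually bounded by $c$. A bound on $\vartheta_i$ keeps $y_i$ away from the unit sphere, so $\|J_i\|\le c$. Also $\|\dot y_i\|\le c$, by \eqref{cl2} and \eqref{fast}. Hence
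\[
\dot u_i=\frac{\dot k_i}{k_i}u_i-k_i\big[J_i\dot y_i+(\nabla^2V\,v)_i\big]
\]
has norm at most $ck$. This proves ii). Statement i) follows from Theorem~\ref{thm:safe}, continuity on the initial compact time interval, and $\|z_i\|\le\|s_i\|+1$.

\emph{Step 3: the slow motion.} By \eqref{fast}, eventually
\begin{equation}\label{slow}
\dot V=-\nabla V^TH^{-1}\nabla V+\nabla V^T\eta\le-\lambda\|\nabla V\|^2+\frac{c}{k^2},\qquad
\|v\|\le c\Big(\|\nabla V\|+\frac1k\Big).
\end{equation}
Fix a number $\ell\in(k^*,k_\infty)$, so that eventually $k\ge\ell$. Since $V$ is bounded, integrating \eqref{slow} gives
\begin{equation}\label{rms}
\limsup_{T\to\infty}\frac1T\int_0^T\|v\|^2dt\le\frac{c}{\ell^2}.
\end{equation}

Apply Lemma~\ref{lem:loj} to $\mathcal K$ with $\beta=1$. By \eqref{slow}, there is a constant $c_3$ such that, eventually, $\dot V<0$ whenever $\dist(V,\Sigma)>c_3/\ell$. Every level strictly between $\liminf V$ and $\limsup V$ is attained with $\dot V\ge0$ at arbitrarily late times. Every such level therefore lies within $c_3/\ell$ of the finite set $\Sigma$. Consequently,
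\begin{equation}\label{osc}
\limsup_{t\to\infty}V-\liminf_{t\to\infty}V\le\frac{2c_3|\Sigma|}{\ell}.
\end{equation}

Put $\psi=\|\nabla V(x)\|^2$. By \eqref{slow} and \eqref{osc}, $\limsup_{t\to\infty}\int_t^{t+1}\psi\le c/\ell$. Moreover, $|\dot\psi|\le c\|\nabla V\|\|v\|\le c(\psi+\ell^{-2})$. Since $\psi(t)\le\int_t^{t+1}(\psi+|\dot\psi|)$, we obtain $\limsup_{t\to\infty}\psi\le c/\ell$. Combining this with \eqref{slow} and \eqref{rms}, and letting $\ell\uparrow k_\infty$, proves iii).
\end{proof}

The next result limits what any controller can do, even one that knows the model, all states and the future of the leader.

\begin{proposition}\label{prop:lower}
Consider a follower $\ddot q_1=u_1$ and a unit vector $b\in\re^p$. Both leaders below satisfy Assumption~\ref{as:leader}.
\begin{itemize}
\item[i)] Let $L\ge\sigma/4$, $\omega=4L/\sigma$ and $\dot q_0=-(\sigma/\omega)\cos(\omega t)\,b$. Suppose that $\dot q_1$ and $u_1$ are bounded, $u_1$ is locally absolutely continuous, and eventually $\|\dot u_1\|\le L$. Then
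\[
\liminf_{T\to\infty}\Big(\frac1T\int_0^T\|\dot q_1-\dot q_0\|^2dt\Big)^{1/2}\ge\frac{\sigma^2}{16L}.
\]
\item[ii)] Let $\dot q_0=(2\sigma/\pi)\arcsin(\sin t)\,b$. No input that is uniformly continuous on $[0,\infty)$ gives $\dot q_1-\dot q_0\to0$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $\chi=b^T(\dot q_1-\dot q_0)$ and $\hat u=b^Tu_1$. In case i), $\dot\chi=\hat u-\sigma\sin\omega t$. Two integrations by parts give
\[
\int_0^T\chi\cos\omega t\,dt=\frac{\sigma T}{2\omega}-\frac1{\omega^2}\int_0^T\dot{\hat u}\cos\omega t\,dt+O(1)\ge\frac{\sigma^2}{16L}T+O(1).
\]
The Cauchy--Schwarz inequality yields the claim.

In case ii), let $t_m=\pi/2+2\pi m$ and $0<h<\pi$. Then
\[
\chi(t_m+h)-2\chi(t_m)+\chi(t_m-h)=\frac{4\sigma h}{\pi}+\int_0^h\big[\hat u(t_m+s)-\hat u(t_m-s)\big]ds.
\]
By uniform continuity, we can fix $h$ so small that the right side is at least $2\sigma h/\pi$ for all $m$. Hence $\chi$ does not tend to zero.
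\end{proof}

\begin{remark}
For constant gains with $k>k^*$, the algorithm is time invariant. Theorem~\ref{thm:large} gives an eventual input rate of at most $L=ck$ and a root-mean-square error of order $1/L$, uniformly over the admissible leaders. By Proposition~\ref{prop:lower}~i), this order in $L$ is optimal. We make no such claim about the dependence of the constants on the network.
\end{remark}

\subsection{Fully distributed flocking when the gains grow}

The threshold $k^*$ is global information. Growing gains pass it without any follower having to know it, and Theorem~\ref{thm:safe} keeps the group safe in the meantime.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:leader} and \ref{as:init} and condition \eqref{gain} hold, and let $k(t)\to\infty$. For all initial velocities, the algorithm \eqref{law1}--\eqref{law3} applied to \eqref{EL} has the following properties.
\begin{itemize}
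\item[i)] Leader-follower flocking is achieved, and $\nabla V(x(t))\to0$. All distances stay bounded away from $\delta$, and the lengths of the links in $E$ stay bounded away from $R$. The inputs are bounded and $C^1$, and the velocities and filter states are bounded.
\item[ii)] Suppose also that $\inf_{t\ge0}k(t)/(1+t)^a>0$ for some $a>1$. Then $\int_0^\infty\|\dot q_i-\dot q_0\|dt<\infty$ for every $i$, and $q_i-q_0\to x_i^*$ for some $x^*\in\Omega$ with $\nabla V(x^*)=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Statement i) follows from Theorems~\ref{thm:safe} and \ref{thm:large} with $k_\infty=\infty$.

For ii), we let the constants depend also on $a$ and on the infimum in the statement. Letting $\ell\to\infty$ in \eqref{osc} shows that $V(x(t))$ has a limit $V_\infty$. Since $\nabla V\to0$, Lemma~\ref{lem:loj} gives $V_\infty\in\Sigma$. As $\Sigma$ is finite, eventually $\dist(V,\Sigma)=|V-V_\infty|$.

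Put $h(t)=(1+t)^{-a}$. By \eqref{slow}, there are $\lambda_1,c_4>0$ such that eventually $\dot V\le-\lambda_1\|\nabla V\|^2+c_4h^2$. Define
\[
Z(t)=V-V_\infty+(c_4+\lambda_1)\int_t^\infty h(s)^2ds.
\]
Then $Z\to0$, and eventually $\dot Z\le-\lambda_1(\|\nabla V\|^2+h^2)<0$. Hence eventually $Z>0$.

Let $\beta=\max\{\beta_0,a/(2a-1)\}$, which is less than $1$ because $a>1$. By Lemma~\ref{lem:loj}, eventually
\[
Z^\beta\le|V-V_\infty|^\beta+c(1+t)^{-(2a-1)\beta}\le c\big(\|\nabla V\|+h\big).
\]
With the second inequality in \eqref{slow}, it follows that
\[
-\frac{d}{dt}Z^{1-\beta}=(1-\beta)\frac{-\dot Z}{Z^\beta}\ge\lambda\big(\|\nabla V\|+h\big)\ge\frac{\|v\|}{c}.
\]
Integration shows that $\|v\|$ is integrable. Thus $x$ converges to some $x^*\in\mathcal K$, and $\nabla V(x^*)=0$ by i).
\end{proof}

\begin{remark}
The gains need not be synchronized. Let follower $i$ have a $C^1$ clock $\tau_i(t)\ge0$ with any offset and with a rate between two positive constants. Then $k_i=(1+\tau_i)^2$ satisfies all the gain conditions of Theorem~\ref{thm:main}. With this choice and \eqref{explicit}, the algorithm depends only on $R$, $\delta$ and $\bar d$. The same algorithm serves every network, plant and leader that satisfies the assumptions.
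\end{remark}

\begin{remark}
A scalar loss of actuator effectiveness is also tolerated. Replace $u_i$ in \eqref{EL} by $b_i(t)u_i$, where the unknown function $b_i$ is globally Lipschitz and $0<\underline b\le b_i\le1$. With $\gamma_i=k/(b_ik_i)$, relations \eqref{cl1}--\eqref{acc} are unchanged. The three theorems therefore remain valid, with constants that depend also on $\underline b$ and the Lipschitz constants.
\end{remark}

\section{Example}

We check the hypotheses of Theorem~\ref{thm:main} for the four spacecraft considered in \cite{GMRS}. The check is analytical; no numerical experiment is reported. There $R=200$ m and $\bar d=80$ m. Agents $0,\ldots,4$ start in the orbital plane at
\[
(-80,200),\quad(-80,90),\quad(100,90),\quad(100,-100),\quad(-80,-100),
\]
in meters. Hence $E=\{\{0,1\},\{1,2\},\{2,3\},\{3,4\},\{1,4\}\}$, which is connected, and the least initial distance is $110$ m. For a required clearance $\delta=10$ m, the radii $\delta_{ij}=R/(5\pi)\approx12.7$ m satisfy \eqref{radii}.

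Each $M_i$ is a constant multiple of $I_3$, and each $C_i$ is constant and skew symmetric. The leader's velocity is $[0.1\sin(\pi t/30),\,0.1\cos(\pi t/30),\,0.2]^T$, so its first two coordinates are bounded. The gravity terms are therefore smooth and bounded within distance $4R$ of the leader's path. Since $x\in\Omega$, the proofs use (P1) only in this region.

Take the potentials \eqref{explicit} and $k_i=(1+t)^2$. For any positive masses, any initial velocities and any disturbances allowed by Assumption~\ref{as:leader}, all distances stay above $12.7$ m and the five links are kept. The thrusts are bounded, the velocity errors tend to zero, and the formation converges relative to the leader.

\section{Conclusions}

Exact relative positions suffice for fully distributed flocking of unknown, disturbed Lagrange agents that obey (P1) and (P2), start connected and free of collisions, and follow a leader with bounded velocity and acceleration. Under condition \eqref{gain}, one algorithm gives safety for all gains, an error of optimal order for large constant gains, and asymptotic velocity matching with bounded inputs for unbounded gains. Growth at least $t^a$, $a>1$, also makes the formation converge.

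The limit is a critical point of the potential and need not be a minimum. Measurement noise and prescribed input limits are not covered. In particular, the filter \eqref{law1} is defined only while $\|s_i-z_i\|<k_i^{-2}$, so noisy measurements would call for a modified design.

\begin{thebibliography}{99}

\bibitem{Reynolds} C.~W. Reynolds, Flocks, herds and schools: a distributed behavioral model, Computer Graphics 21 (1987) 25--34.

\bibitem{Olfati} R. Olfati-Saber, Flocking for multi-agent dynamic systems: algorithms and theory, IEEE Trans. Automat. Control 51 (2006) 401--420.

\bibitem{Tanner} H.~G. Tanner, A. Jadbabaie, G.~J. Pappas, Flocking in fixed and switching networks, IEEE Trans. Automat. Control 52 (2007) 863--868.

\bibitem{CaoRen} Y. Cao, W. Ren, Distributed coordinated tracking with reduced interaction via a variable structure approach, IEEE Trans. Automat. Control 57 (2012) 33--48.

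\bibitem{SuWangChen} H. Su, X. Wang, G. Chen, A connectivity-preserving flocking algorithm for multi-agent systems based only on position measurements, Int. J. Control 82 (2009) 1334--1343.

\bibitem{Jond} H.~B. Jond et al., Position-based flocking for persistent alignment without velocity sensing, arXiv:2602.22154 (2026).

\bibitem{GMRS} S. Ghapani, J. Mei, W. Ren, Y. Song, Fully distributed flocking with a moving leader for Lagrange networks with parametric uncertainties, Automatica 67 (2016) 67--76; arXiv:1507.04778.

\bibitem{DongHuang} Y. Dong, J. Huang, Consensus and flocking with connectivity preservation of uncertain Euler--Lagrange multi-agent systems, J. Dyn. Syst. Meas. Control 140 (2018).

\bibitem{FengHu} Z. Feng, G. Hu, Connectivity-preserving flocking for networked Lagrange systems with time-varying actuator faults, Automatica 109 (2019).

\bibitem{Verginis} C.~K. Verginis, D.~V. Dimarogonas, Adaptive leader-follower coordination of Lagrangian multi-agent systems under transient constraints, Proc. IEEE Conf. Decision and Control, 2019.

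\bibitem{Yang} Y. Yang, D. Constantinescu, Y. Shi, Connectivity-preserving consensus of multi-agent systems with bounded actuation, arXiv:1803.09309 (2018).

\bibitem{Schaa} J. Schaa, M. Charitidou, D.~V. Dimarogonas, T. Berger, Distance-based formation control with prescribed performance for higher-order multi-agent systems, arXiv:2608.12896 (2026).

\bibitem{SongLiuFeng} Z. Song, L. Liu, G. Feng, Bearing-only formation tracking control for Euler-Lagrange multi-agent systems without inter-agent communication, arXiv:2609.29049 (2026).

\bibitem{Zhang} F. Zhang, D.~M. Dawson, M.~S. de Queiroz, W.~E. Dixon, Global adaptive output feedback tracking control of robot manipulators, IEEE Trans. Automat. Control 45 (2000) 1203--1208.

\bibitem{Dixon} W.~E. Dixon, E. Zergeroglu, D.~M. Dawson, Global robust output feedback tracking control of robot manipulators, Robotica 22 (2004) 351--357.

\bibitem{BergerReis} T. Berger, T. Reis, The funnel pre-compensator, Int. J. Robust Nonlinear Control 28 (2018) 4747--4771.

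\bibitem{SchaaBerger} J. Schaa, T. Berger, Funnel control with input filter for nonlinear systems with arbitrary relative degree, arXiv:2605.19777 (2026).

\bibitem{Paul} C.~K. Paul, P. Jagtap, Velocity-free funnel control of Euler-Lagrange systems: an artificial-delay approach, arXiv:2611.16707 (2026).

\bibitem{Gkesoulis} A.~K. Gkesoulis, H.~E. Psillakis, G.~C. Karras, C.~P. Bechlioulis, K.~P. Valavanis, On prescribed performance differentiation and output-feedback tracking control of uncertain Euler-Lagrange systems, arXiv:2611.35947 (2026).

\bibitem{IRS} A. Ilchmann, E.~P. Ryan, C.~J. Sangwin, Tracking with prescribed transient behaviour, ESAIM Control Optim. Calc. Var. 7 (2002) 471--493.

\bibitem{LeeTrenn} J.~G. Lee, S. Trenn, Asymptotic tracking via funnel control, Proc. IEEE Conf. Decision and Control, 2019.

\bibitem{LeeTrennShim} J.~G. Lee, S. Trenn, H. Shim, Synchronization with prescribed transient behavior: heterogeneous multi-agent systems under funnel coupling, Automatica 141 (2022); arXiv:2012.14580.

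\bibitem{HuangTakac} S.-Z. Huang, P. Tak\'a\v{c}, Convergence in gradient-like systems which are asymptotically autonomous and analytic, Nonlinear Anal. 46 (2001) 675--698.

\bibitem{Lang} S. Lang, Algebra, revised 3rd ed., Springer, 2002.

\bibitem{BHP} J. Bolte, A. Hochart, E. Pauwels, Qualification conditions in semialgebraic programming, SIAM J. Optim. 28 (2018) 1867--1891.

\bibitem{Kurdyka} K. Kurdyka, On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier 48 (1998) 769--783.

\bibitem{BDL} J. Bolte, A. Daniilidis, A. Lewis, The \L{}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, SIAM J. Optim. 17 (2007) 1205--1223.

\end{thebibliography}

\end{document}
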